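# Neural Spacetimes in Doubly Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural spacetime (NST) represents a weighted directed acyclic graph (DAG) through a trainable quasi-metric in space and a trainable partial order in time. The universal embedding theorem of Sáez de Ocáriz Borde et al. (2025) embeds $k$ nodes with doubling constant $K$ either exactly in $k$ spatial dimensions, or with distortion $O(\log^5K)$ in $O(\log K)$ spatial dimensions. We show that the same architecture needs only $(1+o(1))\log_2\log_2k$ spatial dimensions for an exact embedding, and $(1+o(1))\log_2\log_2K$ for distortion $1+\varepsilon$ with any fixed $\varepsilon>0$. Both bounds are optimal, including the leading constant. The second stays optimal even if the distortion may be an arbitrary function of $K$. The exact embedding uses $O(N+k^2\log\log k)$ parameters for features in $\mathbb R^N$, and $\binom k2$ are necessary.

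## 1 Introduction

Citation networks, gene regulation and causal models all give rise to graphs whose edges carry both a direction and a weight. A continuous representation of such data should retain both, in as few coordinates as possible. The neural spacetimes of Sáez de Ocáriz Borde et al. (2025), cited below as [NST], learn the geometry together with the positions of the nodes.

**The Dimension Problem.** Theorem 1 of [NST] places a snowflake of the metric in Euclidean space, using Naor and Neiman (2012), and then raises the norm to a power. Other snowflake embeddings offer different trade-offs (Neiman, 2016), and their sharp form is under active study (Naor and Ren, 2026; Ryoo, 2026). This route has a volume barrier. If $K$ equidistant points embed with distortion $\alpha$ into $(\mathbb R^D,\|\cdot\|^a)$, for any norm and any $a\ge1$, then packing balls gives $K\le(1+2\alpha)^D$. Constant distortion therefore costs $\Omega(\log K)$ dimensions.

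**Problem Formulation.** We ask for the least spatial dimension when the whole NST architecture is available and the causal order must be preserved exactly.

**Rankings as Coordinates.** We use each spatial coordinate to rank the nodes. The rankings are chosen so that a monotone network can recognize a pair of nodes, or a pair of small clusters, from coordinatewise differences. The depth of the network then stores the distances.

**Our contributions** are: **(1)** an embedding theorem that improves the dimension, distortion and parameter count of [NST, Theorem 1] simultaneously (Theorem 1); **(2)** matching lower bounds on the spatial dimension (Theorem 2); **(3)** a nearly matching lower bound on the size of an exact embedding (Proposition 1). All logarithms written $\log$ have base 2.

| | Distortion | Spatial dimension | Parameters |
|---|---|---|---|
| [NST] | $1$ | $k$ | $\tilde O(k^{13/2}N)$ |
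| Theorem 1(a) | $1$ | $(1+o(1))\log\log k$ | $O(N+k^2\log\log k)$ |
| [NST] | $O(\log^5K)$ | $O(\log K)$ | $\tilde O(k^{5/2}N)$ |
| Theorem 1(b) | $1+\varepsilon$, $\varepsilon$ fixed | $(1+o(1))\log\log K$ | $O(N+kT)+O_{K,\varepsilon}(k)$ |

Here $T$ is the number of time dimensions.

## 2 Preliminaries: Posets, Rankings, and Doubling Metrics

### 2.1 Causal Structure

Reachability makes the node set $P$ of a DAG into a poset $(P,\preceq)$. Let $k=|P|$ and $[k]=\{1,\dots,k\}$. A *ranking* is a bijection $\pi:P\to[k]$. The *order dimension* $\dim(P,\preceq)$ is the least $T$ such that $P$ order-embeds into $\mathbb R^T$ with the coordinatewise order. The coordinates can be taken to be rankings. The order dimension is at most the width $W$, the largest size of an antichain (Dilworth, 1950).

### 2.2 Spatial Structure

A metric $d$ on $P$ has *doubling constant* at most $K$ if each open ball is covered by $K$ open balls of half its radius. Iterating this gives, for integers $s\ge0$:

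$$\text{a set of diameter}\le2^sr\text{ is a union of at most }K^{s+2}\text{ sets of diameter}<r.\tag{1}$$

### 2.3 Spacetime Embeddings

A *causal metric space* is a triple $(P,d,\preceq)$. Nodes are identified with distinct feature vectors, so $P\subset\mathbb R^N$.

**Definition 1 (Spacetime Embedding).** A map $\mathcal E$ into a space with distance $\mathcal D$ and order $\lesssim$ is an *embedding with distortion $\alpha$* if, for all $u,v\in P$:

(i) **Order Embedding:** $u\preceq v$ if and only if $\mathcal E(u)\lesssim\mathcal E(v)$;

(ii) **Metric Embedding:** $d(u,v)\le\mathcal D(\mathcal E(u),\mathcal E(v))\le\alpha\,d(u,v)$.

It is *isocausal* when $\alpha=1$.

## 3 Neural Spacetimes

We use the model of [NST] unchanged. For $s,l>0$, let $\sigma_{s,l}(x)$ equal $\operatorname{sgn}(x)|x|^s$ when $|x|<1$ and $\operatorname{sgn}(x)|x|^l$ otherwise. It acts on vectors coordinatewise. An NST consists of three networks.

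The *encoder* $\mathcal E:\mathbb R^N\to\mathbb R^{D+T}$ is a ReLU multilayer perceptron.

The *neural quasi-metric* is $\mathcal D(x,y)=\mathbf u_J$, where

$$\mathbf u_0=\big|\sigma_{s_0,l_0}(x_{1:D})-\sigma_{s_0,l_0}(y_{1:D})\big|,\qquad \mathbf u_j=\mathsf W_j\,\sigma_{s_j,l_j}(\mathbf u_{j-1})\quad(1\le j\le J).\tag{2}$$

The hidden matrices are $D\times D$ and nonnegative with positive diagonal, which is the class $I_D^+$ of [NST, Appendix A.2]. The last matrix is a row with positive entries. All hidden matrices constructed below are triangular, hence invertible.

The *neural partial order* $\mathcal T$ applies layers $z\mapsto\mathsf V\sigma_{s,s}(\operatorname{LeakyReLU}(z))+b$, with $\mathsf V\in I_T^+$, to the last $T$ coordinates. One sets $x\lesssim y$ when $\mathcal T(x)\le\mathcal T(y)$ coordinatewise.

### 3.1 Embedding Guarantees

Define

$$q(L)=\min\Big\{n\ge2:\binom{n-1}{\lfloor n/2\rfloor-1}\ge L\Big\}.$$

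By Stirling's formula, $q(L)=\log L+\frac12\log\log L+O(1)$ for $L\ge2$.

**Theorem 1 (Universal Embeddings in Doubly Logarithmic Dimension).** *Let $(P,d,\preceq)$ be a causal metric space with $k\ge2$ points in $\mathbb R^N$ and doubling constant at most $K$. It has each of the following NST embeddings, with $T=\dim(P,\preceq)\le W$ time dimensions.*

*(a) An isocausal embedding with $D=q(\lceil\log k\rceil)+1$ and $O(N+k^2D)$ nonzero parameters.*

*(b) For $0<\varepsilon\le1$, an embedding with distortion $1+\varepsilon$ and*

$$D=q(L)+1,\qquad L=O\Big(\log K\cdot\log\frac{2\log K}{\varepsilon}\Big),$$

*with $O(N+kT+kD\min\{k,2^L\})$ nonzero parameters.*

*(c) For $\alpha\ge1$, an embedding with distortion $\alpha$ and $D=q(L)+1$, where $L=O(\alpha^{-1}\log k+\log2\alpha)$, with $O(N+k^2D)$ nonzero parameters.*

The implied constants are absolute. For example, nine spatial dimensions represent every causal metric space with at most $2^{35}$ points exactly. The proof is in Appendix B.2.

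For the lower bounds, put

$$\Lambda=\min\{\log k,\ \log K\cdot\log(2/\varepsilon)\},$$

with $\Lambda=\log k$ when $\varepsilon=0$.

**Theorem 2 (When Fewer Spatial Dimensions Are Not Enough).** *Let $k,K\ge2$ be integers, $0\le\varepsilon<1$ and $\alpha\ge1$. The following hold for NSTs of any size and for any causal order.*

*(a) For some metric with at most $k$ points and doubling constant at most $K$, distortion $1+\varepsilon$ requires $2^D>\Lambda/36$.*

*(b) For some finite metric with doubling constant at most $K$, distortion $\alpha$ requires $D2^D>\frac12\log K-1$.*

*(c) For some $k$-point metric, distortion $\alpha$ requires $2^D>\frac{\log k}{12\alpha}-\log\alpha$.*

The proof is in Appendices B.3 and B.4. Comparing the two theorems gives the following.

**Corollary 1 (Optimal Spatial Dimension).** *The least spatial dimension that suffices in the worst case is:*

1. *between $\log\Lambda-6$ and $\log\Lambda+\frac32\log\log\Lambda+O(1)$, in the setting of Theorem 2(a) with $\Lambda\ge2$;*
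2. *$\log\log K+O(\log\log\log K)$ as $K\to\infty$, for finite spaces with doubling constant at most $K$ and any distortion $\alpha(K)$ bounded away from $1$;*
3. *$(1+o(1))\log(\alpha^{-1}\log k)$ as $k\to\infty$, for $k$-point spaces and $1\le\alpha\le\log k/(24\log\log k)$.*

For the upper bound in item 1, use Theorem 1(a) if $\Lambda=\log k$. Otherwise use Theorem 1(b), where $L=O(\Lambda\log\Lambda)$.

**Proposition 1 (Time Dimensions and Parameters).** *Every NST embedding has $T\ge\dim(P,\preceq)$. For a fixed $k$-point set $P$ and Lebesgue-almost every metric on it, every isocausal embedding has at least $\binom k2$ nonzero parameters.*

The proof is in Appendix B.3.

### 3.2 Computational Implementation

The constructions rest on one combinatorial notion.

**Definition 2 (Closed Sets).** Given rankings $\pi_1,\dots,\pi_n$, a nonempty set $S\subseteq P$ is *closed* if every $w\notin S$ satisfies $\pi_i(w)>\max\pi_i(S)$ for some $i$.

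**Encoding nodes.** The encoder outputs ranks, so all its values on $P$ are integers in $[k]$.

**Recognizing pairs.** The first activation in (2) spreads the ranks so widely that a difference reveals the larger rank. Whether two nodes both lie in a given closed set then becomes a coordinatewise inequality.

**Storing distances.** One additional coordinate serves as an accumulator. A constant number of layers tests each closed set, and the output is essentially the diameter of the smallest tested set containing the pair.

## 4 Conclusion

The spatial dimension needed by neural spacetimes is doubly logarithmic: in the number of nodes for exact embeddings, and in the doubling constant for approximate ones. In both cases the leading constant is one.

**Limitations.** These results concern expressivity, and we report no experiments. The distance network in the proof of [NST] has depth two, whereas ours is deep and uses exponents both below and above one. We do not bound the precision of its weights or its relaxed triangle constant away from the embedded points. The second-order term of the optimal dimension remains open.

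## A Additional Background

**Families of orders.** Rankings for which every pair is closed are the classical 3-suitable families. Their doubly logarithmic size and the lexicographic construction are due to Hajnal and Spencer (Spencer, 1971), and Hoşten and Morris (1999) found the exact minimum. Lemma 3 extends that construction to colored trees, using the set system of Kleitman and Spencer (1973).

Locality-sensitive orderings (Chan et al., 2018; Filtser and Le, 2021) ask for one order per pair that excludes all far points at once. Their constructions use exponentially many orders in the doubling dimension. In Definition 2 the order may depend on the excluded point.

**Partitions.** Sparse partitions were introduced by Jia et al. (2005), and Filtser (2020) constructed them for doubling metrics with parameters like those in Lemma 4. We include a proof for completeness. It uses the random partitions of Calinescu et al. (2005), the averaging argument of Mendel and Naor (2007), and the local lemma as in Gupta et al. (2003). Our pairs of clusters follow the well-separated pairs of Callahan and Kosaraju (1995).

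**Monotone networks.** Mikulincer and Reichman (2022) interpolate monotone data by testing orthants in a wide threshold network. Lemma 1 runs such tests in sequence within the narrow, bias-free architecture (2).

**Orders and topology.** Erschler and Mitrofanov (2021) relate single orders on a metric space to its dimension. Appendix B.4 treats several orders at once. It uses filling of cycles in the sense of Gromov (1983), and a slicing argument patterned on Hurewicz's dimension-lowering theorem.

## B Proofs

### B.1 Properties of Neural Spacetimes

**Lemma 1 (Accumulator).** *Let $Z\subset(0,\infty)^n$ be finite and let $p^1,\dots,p^m\in(0,\infty)^n$. Suppose that $\iota(z)=\min\{j:z\le p^j\}$ exists for each $z\in Z$. Fix $0<y_1<\dots<y_m$ and $\eta>0$. Then $O(m)$ hidden layers of (2), of width $n+1$ and with $O(n)$ nonzero parameters each, map $(z,0)$ to $(z,G(z))$ for all $z\in Z$, where*

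$$y_{\iota(z)}\le G(z)\le y_{\iota(z)}+\eta.$$

*If $\iota$ is injective, then $G(z)=y_{\iota(z)}$.*

*Proof.* **Step 1 - Available Operations.** Layers with $s=l=1$ are linear. For $\theta,s>0$, define maps on $[0,\infty)$ by

$$U_{\theta,s}(x)=\theta\,\sigma_{1,s}(x/\theta),\qquad V_{\theta,s}(x)=\theta\,\sigma_{s,1}(x/\theta).$$

Conjugating an activation by a positive diagonal matrix applies $U$, or $V$, with a common exponent and a separate threshold $\theta$ in each coordinate. This takes two layers. On a finite set of states, any coordinate can be left unchanged by taking its threshold large for $U$ or small for $V$.

Replacing $s$ by $1/s$ inverts either map. As $s\to0$, we have $U_{\theta,s}(x)\to\min\{x,\theta\}$ and $V_{\theta,s}(x)\to\max\{x,\theta\}$, locally uniformly on $(0,\infty)$.

**Step 2 - An Ideal Recursion.** Let $\phi_j(z)=\sum_i(z_i/p^j_i-1)_+$. It vanishes exactly when $z\le p^j$. Choose $0<\gamma\le\Gamma$ so that all nonzero values $\phi_j(z)$ with $z\in Z$ lie in $[\gamma,\Gamma]$, and put $\lambda=\gamma/(8\Gamma)$. Starting from $a_0=c_0=0$, define

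$$c_j=c_{j-1}+\lambda^j(n+\gamma),\qquad a_j=\min\Big\{c_j,\ a_{j-1}+\lambda^j\sum_i\frac{\max\{z_i,p_i^j\}}{p_i^j}\Big\}.$$

The deficit $e_j=c_j-a_j$ satisfies $e_j=\big(e_{j-1}+\lambda^j(\gamma-\phi_j(z))\big)_+$. It is zero for $j<\iota(z)$ and equals $\gamma\lambda^j$ at $j=\iota(z)$. At each later step $j$ it changes by at most $\Gamma\lambda^j$. Hence

$$|e_m-\gamma\lambda^{\iota(z)}|\le2\Gamma\lambda^{\iota(z)+1}=\tfrac14\gamma\lambda^{\iota(z)}.$$

Since $\lambda\le1/8$, we obtain

$$\iota(z)<\iota(z')\ \Longrightarrow\ a_m(z)<a_m(z').\tag{3}$$

**Step 3 - Implementation.** Carry out round $j$ on the state $(z,a)$ as follows.

1. Replace each $z_i$ by $z_i'=V_{p_i^j,s}(z_i)$.
2. Add $\lambda^j\sum_i z_i'/p_i^j$ to $a$.
3. Undo the first operation.
4. Apply $U_{c_j,s}$ to $a$.

This takes $O(1)$ layers and restores $z$ exactly. The final accumulator is positive and tends to $a_m(z)$ as $s\to0$. As $Z$ is finite, we can fix $s>0$ for which the actual accumulator satisfies (3).

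**Step 4 - Exact Values.** Any positive $t_1<\dots<t_M$ can be sent to any positive $t_1'<\dots<t_M'$ in $O(M)$ layers. First scale $t_1$ to $t_1'$. Once $i-1$ values are placed, the current image $t$ of $t_i$ exceeds $\theta=t_{i-1}'$. Apply $U_{\theta,l}$ with $l=\log(t_i'/\theta)/\log(t/\theta)$. This places $t_i$ and fixes the earlier values. The composite map is increasing.

Decrease $\eta$ below all gaps $y_{j+1}-y_j$. For each nonempty class $\iota^{-1}(j)$, send its least accumulator value to $y_j$ and its greatest, if different, to $y_j+\eta$. By (3) this assignment is increasing, and it gives the required $G$. ∎

**Lemma 2 (From Closed Sets to Neural Spacetimes).** *Let $\mathcal F$ be a family of $m$ sets that are closed for rankings $\pi_1,\dots,\pi_n$.*

*(i) If $\mathcal F$ consists of all two-point sets, there is an isocausal NST embedding.*

*(ii) If each pair $u\ne v$ lies in some $S\in\mathcal F$ with $\operatorname{diam}S<\alpha\,d(u,v)$, there is an NST embedding with distortion $\alpha$.*

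*In both cases $D=n+1$ and $T=\dim(P,\preceq)$, and there are $O(N+k(D+T)+mD)$ nonzero parameters.*

*Proof.* **Step 1 - Causal Embedding and Encoder.** Give $u$ the spatial coordinates $(\pi_1(u),\dots,\pi_n(u),1)$. For time, use $T$ rankings that realize $\preceq$. One layer of $\mathcal T$ with $\mathsf V=I$, $s=1$ and $b=0$ fixes positive vectors, so the order is preserved exactly.

Choose an affine function $\xi$ with distinct positive values $\xi_1<\dots<\xi_k$ on $P$. One ReLU unit computes it on $P$. The functions $1$ and $\operatorname{ReLU}(\xi-\xi_j)$, $j<k$, form a triangular basis for the functions on $P$. So the encoder needs $O(N+k(D+T))$ parameters.

**Step 2 - Recognizing Closed Sets.** Set $s_0=l_0=k$. For $u\ne v$ we get $\mathbf u_0=(z^{uv},0)$, where $z^{uv}_i=|\pi_i(u)^k-\pi_i(v)^k|$. Let $r=\max\{\pi_i(u),\pi_i(v)\}$. Since $(r/(r-1))^k\ge1+k/(r-1)>2$,

$$(r-1)^k<z_i^{uv}<r^k.$$

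For $S\in\mathcal F$, put $p_i^S=(\max\pi_i(S))^k$. Then $z_i^{uv}\le p_i^S$ exactly when $r\le\max\pi_i(S)$. Because $S$ is closed,

$$z^{uv}\le p^S\iff u,v\in S.\tag{4}$$

**Step 3 - Metric Embedding.** Given distinct positive numbers $y_S$, list $\mathcal F$ in increasing order of $y_S$ and apply Lemma 1. Finish with the linear layer $\mathsf W_J=(\omega,1)$, where $\omega\in(0,\infty)^n$. The output is $G(z^{uv})+\langle\omega,z^{uv}\rangle$.

In case (i), (4) shows that the vectors $z^{uv}$ are distinct and that $\iota$ is injective for every listing. Choose $\omega$ small and outside finitely many hyperplanes, so that the numbers $y_{\{u,v\}}=d(u,v)-\langle\omega,z^{uv}\rangle$ are positive and distinct. The output is then exactly $d(u,v)$.

In case (ii), choose distinct $y_S\in(\operatorname{diam}S,\operatorname{diam}S+\eta)$. By (4), the output exceeds $\min\{\operatorname{diam}S:u,v\in S\in\mathcal F\}$ by an amount between $0$ and $2\eta+\langle\omega,z^{uv}\rangle$. This minimum lies in $[d(u,v),\alpha d(u,v))$, so it suffices to take $\eta$ and $\omega$ small. ∎

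### B.2 Embedding Results

Consider a rooted binary tree with leaf set $P$, in which each internal node has two children. Identify each node with its set of leaves, and write $A\vee B$ for the least common ancestor. Color the internal nodes. Call a pair of disjoint nodes $A,B$ *good* if the color of $A\vee B$ appears at no node strictly between $A\vee B$ and $A$, or strictly between $A\vee B$ and $B$.

**Lemma 3 (Rankings from Colored Trees).** *If at most $L$ colors are used, there are $q(L)$ rankings for which $A\cup B$ is closed for every good pair $A,B$.*

*Proof.* Let $n=q(L)$. Assign to the colors $c$ distinct sets $I_c\subset[n]$ of size $\lfloor n/2\rfloor$ that contain $1$. Each is nonempty and proper. Any two intersect, are incomparable, and fail to cover $[n]$.

In ranking $i$, at a node of color $c$, put the whole first child above the second if $i\in I_c$, and below it otherwise. Either child of a node is then on top in some ranking. At two nodes of different colors, all four choices of top children occur.

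Let $A,B$ be good, let $C=A\vee B$, and let $w\notin A\cup B$. If $w\notin C$, choose a ranking in which the child of $w\vee C$ containing $w$ is on top.

Otherwise, by symmetry, $w$ and $A$ lie in the same child of $C$. Then $E=w\vee A$ lies strictly between $A$ and $C$, so $E$ and $C$ have different colors. Choose a ranking in which the child containing $w$ is on top at both $E$ and $C$.

In either case $w$ is above all of $A\cup B$. ∎

**Lemma 4 (Sparse Hierarchies).** *Let $\kappa=\lceil\log K\rceil$. Let $\beta$ be the power of two in $[512\kappa,1024\kappa)$, and put $r_j=\beta^j$ and $\tau=4\kappa(\lceil\log\kappa\rceil+9)$. There are partitions $\mathcal P_j$ of $P$, for $j\in\mathbb Z$, each refining the next, such that:*

*(i) the clusters of $\mathcal P_j$ have diameter at most $r_j$, and $\mathcal P_j=\{P\}$ for large $j$;*

*(ii) every set of diameter at most $r_{j-1}$ meets at most $\tau$ clusters of $\mathcal P_j$.*

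*Proof.* **Step 1 - One Scale.** For any $r>0$, we find a partition into sets of diameter at most $r$ such that every set of diameter at most $r/(64\kappa)$ meets at most $\tau$ parts. Rescale so that $r=32\kappa$. Put $H=8\kappa$ and $g=\lceil\log\kappa\rceil+9$. Let $Y$ be a maximal set with mutual distances at least $H$.

For each of the $4\kappa$ radii $R=H+1,H+3,\dots,2H-1$, draw $g$ partitions, all independently. In each, give the points of $Y$ independent uniform priorities, and assign every point of $P$ to the highest-priority center within distance $R$. This gives $\tau$ partitions with cells of diameter at most $r$.

Let $n_x(t)$ count the centers within distance $t$ of $x$. The closed ball $\bar B(x,1)$ lies in one cell whenever the best center within $R+1$ of $x$ is within $R-1$ of $x$. This has probability $n_x(R-1)/n_x(R+1)$. By (1), the product of these ratios over $R$ is $n_x(H)/n_x(2H)\ge K^{-4}$. By the AM–GM inequality their sum is at least $2\kappa$. So all $\tau$ partitions cut $\bar B(x,1)$ with probability at most $e^{-2\kappa g}$.

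Consider these bad events for $x$ in a maximal set with mutual distances at least $1/2$. Each depends only on priorities within $2H$ of $x$. By (1), it shares variables with at most $K^g$ events, itself included. Since $e\cdot e^{-2\kappa g}K^g\le1$, the Lovász local lemma gives an outcome with no bad event.

For every $x\in P$, some partition now has a cell containing $\bar B(x,1/2)$. Label $x$ by the first such partition and by that cell, and group the points by label. Two points at distance at most $1/2$ that select the same partition also select the same cell. So a set of diameter at most $1/2$ meets at most $\tau$ groups.

**Step 2 - Nesting.** Use singletons while $r_j$ is below the least positive distance, and use $\{P\}$ once $r_j\ge\operatorname{diam}P$. In between, choose a representative of each cluster of $\mathcal P_{j-1}$. Merge the clusters whose representatives share a part in Step 1, applied with $r=r_j/2$.

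The merged clusters have diameter at most $r_j/2+2r_{j-1}\le r_j$. If a set has diameter at most $r_{j-1}$, the representatives of the old clusters it meets form a set of diameter at most $3r_{j-1}\le r_j/(128\kappa)$. This gives (ii). ∎

**Proof of Theorem 1(a).** Take a binary tree of height $\lceil\log k\rceil$ and color its internal nodes by depth. Every pair of leaves is good. Apply Lemmas 3 and 2(i), noting that $T\le k$. ∎

**Proof of Theorem 1(b).** The tree used here may be arbitrarily deep. The point is that each node needs a different color from only a few of its ancestors.

**Step 1 - The Tree.** By (1), a cluster of $\mathcal P_j$ is covered by $K^{2\log\beta+2}$ sets of diameter less than $r_{j-2}$. By Lemma 4(ii), it therefore contains at most $2^b$ clusters of $\mathcal P_{j-1}$, where

$$b=\lceil\log\tau\rceil+\kappa(2\log\beta+2)=O(\kappa\log\beta).$$

Whenever it contains at least two, join them by a binary tree of height at most $b$, and give the new internal nodes *level* $j$. This builds a binary tree on $P$ in which every cluster is a node. A node of level $j$ has diameter at most $r_j$. A path to the root contains at most $b$ nodes of each level.

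**Step 2 - The Coloring.** Put

$$t=\lceil\log_\beta(9/\varepsilon)\rceil,\qquad L=(t+2)b+\tau=O(\kappa\log(2\kappa/\varepsilon)).$$

For an internal node $E$ of level $e$, let $E^+=\{v:d(v,E)\le4r_e/\varepsilon\}$. Say that $E$ *conflicts* with each ancestor $E\vee v$, where $v\in E^+\setminus E$.

The set $E^+$ has diameter at most $9r_e/\varepsilon\le r_{e+t}$, so it meets at most $\tau$ clusters of $\mathcal P_{e+t+1}$. If $v$ lies in the cluster containing $E$, then $E\vee v$ has level between $e$ and $e+t+1$. There are at most $(t+2)b$ such ancestors. Each other cluster $Q$ contributes just one ancestor, namely $E\vee Q$.

Thus $E$ conflicts with at most $L-1$ ancestors. Color greedily from the root with $L$ colors, so that each node differs from all ancestors it conflicts with.

**Step 3 - Covering the Pairs.** Given $u\ne v$, choose $j$ with

$$r_j\le\varepsilon d(u,v)/4<r_{j+1}.\tag{5}$$

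Let $A\ni u$ and $B\ni v$ be the clusters of $\mathcal P_j$. They are distinct, and $\operatorname{diam}(A\cup B)\le(1+\varepsilon/2)d(u,v)$.

A node $E$ strictly between $A$ and $A\vee B$ has level at least $j+1$. By (5), $v\in E^+\setminus E$. Hence $E$ conflicts with $E\vee v=A\vee B$ and has a different color. The same holds on the side of $B$, so the pair is good.

Let $\mathcal F$ consist of all these sets $A\cup B$. Lemmas 3 and 2(ii) give distortion $1+\varepsilon$ with $D=q(L)+1$.

**Step 4 - Counting Parameters.** Clearly $|\mathcal F|\le\binom k2$. For a node $A\ne P$ that is a cluster, let $j(A)$ be the last index at which it is a cluster. Charge each pair from Step 3 to a member $A$ with $j(A)\le j(B)$.

Then $B\in\mathcal P_{j(A)}$, and by (5) it meets the $4r_{j(A)+1}/\varepsilon$-neighborhood of $A$. That neighborhood has diameter at most $r_{j(A)+t+1}$. It meets at most $\tau$ clusters of $\mathcal P_{j(A)+t+2}$, hence at most $\tau2^{(t+2)b}\le2^L$ clusters of $\mathcal P_{j(A)}$. The tree has fewer than $2k$ nodes, so $|\mathcal F|\le2k\cdot2^L$. Lemma 2 now gives the stated count. ∎

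**Proof of Theorem 1(c).** For $\alpha\le256$, use part (a). Otherwise let $\theta=256/\alpha$. By Mendel and Naor (2007, Theorem 1.1), every $x$-point metric space has a subset of size at least $x^{1-\theta}$ carrying an ultrametric $\rho$ with $d\le\rho\le(128/\theta)d=\alpha d/2$.

Remove such subsets repeatedly. By concavity, each removal decreases $x^\theta$ by at least $\theta$. This partitions $P$ into $\chi\le k^\theta/\theta$ classes.

Represent each class by a binary tree in which the $\rho$-diameter of $u\vee v$ is $\rho(u,v)$. Give all internal nodes of these trees one common color. Join their roots by a balanced binary tree, colored by depth with new colors. This uses

$$L=\lceil\log\chi\rceil+1=O(\alpha^{-1}\log k+\log2\alpha)$$

colors. Two leaves in different classes form a good pair. If $u\ne v$ share a class, the two children of $u\vee v$ form a good pair whose union has diameter at most $\alpha d(u,v)/2$. Apply Lemmas 3 and 2(ii). ∎

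### B.3 Counting Lower Bounds

Given an NST embedding with distortion $\alpha$, rank $P$ by each spatial coordinate, breaking ties arbitrarily. Say that $w$ is *between* $u$ and $v$ if it is weakly between them in all $D$ rankings. In that case the vector $\mathbf u_0$ for $(u,w)$ is coordinatewise at most the one for $(u,v)$. Every later layer of (2) is monotone, so

$$w\text{ is between }u\text{ and }v\ \Longrightarrow\ \max\{d(u,w),d(w,v)\}\le\alpha\,d(u,v).\tag{6}$$

This is the only property of NSTs used in Theorem 2. Repeating a ranking preserves (6). In each part it therefore suffices to exclude the largest $D\ge1$ that violates the stated inequality. If there is no such $D$, there is nothing to prove.

**Lemma 5 (An Obstructing Graph).** *Let $D,R\ge1$ be integers and suppose $\log k\ge12R(2^D+\log R)$. There is a graph on $k$ vertices such that, for any $D$ rankings, some vertex $w$ is between the ends of an edge and has graph distance greater than $R$ from both.*

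*Proof.* Let $n=R\,2^{2^D}\ge4$. We may assume $k=n^{12R}$, since isolated vertices can be added.

Every sequence of $a^2+1$ distinct numbers has a monotone subsequence of length $a+1$ (Erdős and Szekeres, 1935). Sort by the first ranking and apply this $D-1$ times. It follows that any $2^{2^{D-1}}+1\le n$ vertices contain three distinct vertices with one between the other two. By double counting, there are at least $\binom k3/\binom n3\ge k^3/n^3$ such triples.

Call a pair *heavy* if at least $k/n^3$ other vertices are between its members. The remaining pairs account for at most $k^3/(2n^3)$ triples. So at least $k^2/(2n^3)$ pairs are heavy.

Include each edge independently with probability $n^6/k$. For fixed rankings, the probability that no edge is heavy is at most $e^{-kn^3/2}\le e^{-2kn^2}$. Since $RD\le n/4$ and $\ln n\le n/2$, we have $D\ln k\le\frac32n^2$. So there are at most $e^{3kn^2/2}$ choices of rankings. By Chernoff's inequality, some degree exceeds $2n^6$ with probability at most $ke^{-n^6/3}$.

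The total failure probability is at most $e^{-kn^2/2}+e^{3n^2/2-n^6/3}<1$. Hence some graph has maximum degree at most $2n^6$ and a heavy edge for every choice of rankings. At most $2(2n^6+1)^R\le2n^{7R}<k/n^3$ vertices are within distance $R$ of the ends of that edge. This leaves the required $w$. ∎

**Proof of Theorem 2(c).** Apply Lemma 5 with $R=\lfloor\alpha\rfloor$, and let $d$ be the graph distance truncated at $R+1$. The resulting triple contradicts (6). ∎

**Proof of Theorem 2(a).** Let $h=\lceil\log_4(1/\varepsilon)\rceil$, or $h=k$ if $\varepsilon=0$. Then $\varepsilon<4^{1-h}$, and $k'=\min\{k,K^h\}$ satisfies $\log k'\ge\Lambda/3$. If $2^D\le\Lambda/36$, Lemma 5 applies to $k'$ vertices with $R=1$.

Identify the vertices with distinct words in $[K]^h$. For $u\ne v$, let $\rho(u,v)=4^{j-1}$, where $j$ is the last position at which they differ. This is an ultrametric. Put $d=\rho$ on edges and $d=\rho+1$ on all other distinct pairs. This is a metric, because distinct $u,v,w$ satisfy

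$$d(u,v)\le\max\{\rho(u,w),\rho(w,v)\}+1\le\rho(u,w)+\rho(w,v).$$

Open balls of radius at most $1$ are singletons. For a ball of radius $r>1$, take the largest $j\le h$ with $4^{j-1}<r$. All words in the ball agree beyond position $j$. Split them into at most $K$ parts by their $j$th letter. If $j=1$, the parts are singletons. Otherwise they have diameter at most $4^{j-2}+1<r/2$. So the doubling constant is at most $K$.

Take the edge $uv$ and the vertex $w$ from Lemma 5. By the ultrametric inequality we may assume $\rho(u,w)\ge\rho(u,v)$. Then

$$d(u,w)\ge d(u,v)+1\ge(1+4^{1-h})d(u,v)>(1+\varepsilon)d(u,v),$$

which contradicts (6). ∎

**Proof of Proposition 1.** The map $\mathcal T\circ\mathcal E$ is an order embedding into $\mathbb R^T$, which gives the first claim.

For the second, fix an architecture and a pattern of $p<\binom k2$ nonzero parameters. Partition the parameter set by recording, on all inputs from $P$, which of

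$$(-\infty,-1],\quad(-1,0),\quad\{0\},\quad(0,1),\quad[1,\infty)$$

contains the argument of each activation and absolute value. On each piece, replace the units with zero argument by the constant zero, and use the recorded branch for the others. The vector of output distances then agrees on that piece with a smooth map from an open subset of $\mathbb R^p$ to $\mathbb R^{\binom k2}$. Its image has measure zero.

There are countably many architectures, patterns and pieces, and the cone of metrics has nonempty interior. The claim follows. ∎

### B.4 A Lower Bound for Arbitrary Distortion

Fix $D$ and put $m=D2^D$. For integers $\nu\ge1$, let

$$P_\nu=\{x\in\mathbb Z^{m+1}:\|x\|_\infty=\nu\},$$

with the $\ell_\infty$ metric. An open ball of radius $r$ is covered by $4^{m+1}$ half-open cubes of side $r/2$. So $P_\nu$ has doubling constant at most $4^{m+1}$.

We use simplicial chains over $\mathbb F_2$, with arbitrary finite vertex sets as simplices. Cycles are reduced, so a $0$-cycle has an even number of vertices. The *mesh* of a chain is the largest diameter of one of its simplices.

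A *family* $X=(X_i)$ is an indexed collection of nonempty sets, each inside some $P_\nu$. It has an *$\ell$-hole at scale $\lambda$* if, for every $R$, some $X_i$ contains an $\ell$-cycle of mesh at most $\lambda$ that bounds no chain of mesh at most $R$ in $X_i$. It has an *$\ell$-hole*, or a hole of *degree* $\ell$, if this holds for some $\lambda$. Two families with the same index set are *close* if corresponding members lie in the same $P_\nu$ and have uniformly bounded Hausdorff distance.

We need three facts.

**(H1)** *The family $(P_\nu)$ has an $m$-hole.* Triangulate the boundary of the cube with lattice simplices of diameter $1$, and take the sum of the $m$-simplices. A simplex of diameter less than $\nu$ with vertices in $P_\nu$ has a convex hull that avoids the origin. The boundary of the cube is nonzero in $H_m(\mathbb R^{m+1}\setminus\{0\};\mathbb F_2)$, so it has no filling of mesh less than $\nu$.

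**(H2)** *Close families have holes in the same degrees.* Choose maps $f:X_i\to Y_i$ and $g:Y_i\to X_i$ that move points by at most $\mu$. Let $z$ be a cycle in $X_i$ of mesh at most $\lambda$. Then $fz$ has mesh at most $\lambda+2\mu$. If $fz$ bounds with mesh $R$, then $gfz$ bounds with mesh at most $R+2\mu$. The standard prism fills $z+gfz$ with mesh at most $\lambda+4\mu$. So uniform fillings in $Y$ give uniform fillings in $X$, and conversely.

**(H3)** *If the index set of a family with an $\ell$-hole is split in two, one part has an $\ell$-hole.* Otherwise, take the larger of the two filling bounds.

Now fix a ranking $\pi$ on each $P_\nu$, and a scale $\lambda$. For $\theta\in\mathbb R$, the *wall* $X_i(\theta)$ is the union of all sets $\Delta\subseteq X_i$ with $\operatorname{diam}\Delta\le\lambda$ and $\min\pi(\Delta)\le\theta\le\max\pi(\Delta)$. A wall $U$ has *halves*

$$U^-=U\cap\{\pi\le\theta\},\qquad U^+=U\cap\{\pi\ge\theta\}.$$

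Every point of $U$ is within $\lambda$ of each half.

**Lemma 6 (Slicing).** *If $X$ has an $\ell$-hole at scale $\lambda$, with $\ell\ge1$, then the family of all its nonempty walls has a hole of degree $\ell$ or $\ell-1$.*

*Proof.* Suppose it has neither. Let $z$ be an $\ell$-cycle of mesh at most $\lambda$ in $X_i$. Let $z_t$ be the sum of its simplices with largest rank $t$, and put

$$c_t=\partial\sum_{t'\le t}z_{t'}=\partial\sum_{t'>t}z_{t'}.$$

Every simplex of $c_t$ has all ranks at most $t$, and is a face of a simplex of $z$ that has a larger rank. So $c_t$ is an $(\ell-1)$-cycle of mesh at most $\lambda$ in $X_i(t+\frac12)$. It bounds a chain $b_t$ in that wall, of mesh at most a constant $R_1$ independent of $i$, $z$ and $t$. Take $b_t=0$ when $c_t=0$.

The chain $z_t$ lies in $X_i(t)$, and $X_i(t\pm\frac12)\subseteq X_i(t)$. Hence $z_t+b_{t-1}+b_t$ is an $\ell$-cycle in $X_i(t)$ of mesh at most $\max\{\lambda,R_1\}$. It bounds with mesh at most a second uniform constant $R_2$. Summing over $t$ fills $z$ in $X_i$ with mesh at most $R_2$, a contradiction. ∎

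**Proof of Theorem 2(b).** Suppose $D2^D\le\frac12\log K-1$. Then every $P_\nu$ has doubling constant at most $K$. Assume, for a contradiction, that every $P_\nu$ has rankings $\pi_1,\dots,\pi_D$ satisfying (6).

For $s\in\{\pm1\}^D$, write $u\le_sv$ if $s_a\pi_a(u)\le s_a\pi_a(v)$ for all $a$. Say that $s$ *occurs* in a family if some member contains distinct points $u\le_sv$. Then $s$ occurs exactly when $-s$ does.

Let $X$ have an $\ell$-hole with $\ell\ge2D$. We pass to subsets of its members so as to remove an occurring sign vector, while lowering the degree of the hole by at most $2D$.

**Step 1 - Separation in Every Ranking.** For $j=0,\dots,D$ we construct close families $Y,Y'$ and signs $s_1,\dots,s_j$ such that:

- each $Y_i\cup Y_i'$ lies in one member of $X$;
- $Y$ has a hole of degree at least $\ell-2j$;
- $s_a\pi_a(y)\le s_a\pi_a(y')$ for all $a\le j$, $y\in Y_i$ and $y'\in Y_i'$.

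Start with $Y=Y'=X$. To pass from $j-1$ to $j$, let $\mu$ bound the Hausdorff distances between $Y_i$ and $Y_i'$. Apply Lemma 6 to $Y$ and $\pi_j$. This gives a family of walls $U\subseteq Y_i$, with a common scale $\lambda$ and individual thresholds $\theta$.

For each $U$, let $Z$ be the set of points of $Y_i'$ within $\mu$ of $U$. The families $(Z)$ and $(U)$ are close. By (H2), we can apply Lemma 6 to $(Z)$ and $\pi_j$. We obtain walls $V\subseteq Z$, with thresholds $\theta'$, whose family has a hole of degree at least $\ell-2j$.

Each $V$ comes with its own $U$ and $\theta$. By (H3), we may assume that $\theta\le\theta'$ for all indices, or that $\theta>\theta'$ for all indices.

In the first case, set $s_j=1$. Let the new $Y'$ consist of the halves $V^+$, and let the corresponding member of the new $Y$ be

$$\{y\in U^-:d(y,V^+)\le\mu+\lambda\}.$$

Every point of $V^+$ is within $\mu+\lambda$ of $U^-$, so the new families are close. Both keep the hole by (H2). They satisfy $\pi_j(y)\le\theta\le\theta'\le\pi_j(y')$, and they inherit the earlier inequalities.

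In the second case, set $s_j=-1$ and use $V^-$ and $U^+$ in the same way.

**Step 2 - Removing a Sign Vector.** After $D$ steps, $y\le_sy'$ for all $y\in Y_i$ and $y'\in Y_i'$. Since $Y$ has a hole, some $Y_i$ has at least two points. We can therefore choose $y\ne y'$, so $s$ occurs in $X$.

Let $\mu$ bound the final Hausdorff distances. Suppose $u,w\in Y_i$ and $u\le_sw$. Choose $v\in Y_i'$ with $d(u,v)\le\mu$. Then $u\le_sw\le_sv$, and (6) gives $d(u,w)\le\alpha\mu$.

Replace each $Y_i$ by a maximal subset with mutual distances greater than $\alpha\mu$. The new family is close to $Y$, so it has a hole of degree at least $\ell-2D$. Neither $s$ nor $-s$ occurs in it. Sign vectors absent from $X$ remain absent.

**Step 3 - Iteration.** By (H1), we start with a hole of degree $m=2D\cdot2^{D-1}$. So Steps 1 and 2 can be carried out $2^{D-1}$ times, each time removing a new pair $\pm s$. The final family has a hole of some degree at least $0$, and no sign vector occurs in it.

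Any two distinct points determine a sign vector, so all members of this family are singletons. A family of singletons has no holes. This contradiction shows that some $P_\nu$ has no NST embedding with distortion $\alpha$ in $D$ or fewer spatial dimensions. ∎
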